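# Two-Stage Stochastic Gradient Instrumental Variable Regression without Bounded Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-sample method of Chen, Roy, Hu and Balasubramanian (2024) for streaming instrumental variable regression has mean squared error $O(T^{-1+\iota})$, provided that its first-stage iterates stay in a fixed compact set. We determine what happens when nothing enforces this condition. For Gaussian data the method converges almost surely, but under the same step sizes its mean squared error is $\exp((\iota+o(1))T^2\log T)$. We also find the exact order of the logarithm of its failure probability. For step sizes $C/t$ with $C$ large, that probability is $\exp(-\Theta((\log\log T)^2))$. For bounded continuous instruments, Gaussian noise, and second- and first-stage steps of order $t^{-a}$ and $t^{-b}$, the mean squared error tends to zero if $5b-4a<1$ and to infinity if $5b-4a>1$. Finally, normalizing the second-stage step gives the rate $O(1/T)$ under finitely many moments and without projection.

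## 1 Introduction

When a hidden variable affects both a regressor $X\in\mathbb R^{d_x}$ and an outcome $Y\in\mathbb R$, least squares does not recover the effect of $X$ on $Y$. Instrumental variable regression (IVaR) recovers it through an instrument $Z\in\mathbb R^{d_z}$ that moves $X$ and is independent of the noise. We study the linear model

$$Y=\theta_*^\top X+\nu,\qquad X=\gamma_*^\top Z+\epsilon,\tag{1}$$

where $\nu$ and $\epsilon$ may be correlated. Chen et al. (2024) proposed a streaming counterpart of two-stage least squares, called OTSG-IVaR:

$$\theta_{t+1}=\theta_t-\alpha_t\gamma_t^\top Z_t(Z_t^\top\gamma_t\theta_t-Y_t),\qquad \gamma_{t+1}=\gamma_t-\beta_tZ_t(Z_t^\top\gamma_t-X_t^\top).\tag{2}$$

Unless stated otherwise, our step sizes are

$$\alpha_t=C_\alpha t^{-a},\qquad \beta_t=C_\beta t^{-b},\qquad a,b\in(1/2,1],\quad C_\alpha,C_\beta>0.\tag{3}$$

For $a=b=1-\iota/2$, they prove $\mathbb E\|\theta_T-\theta_*\|^2=O(T^{-1+\iota})$ under the assumption that $\{\gamma_t\}$ lies in a compact set of given diameter. They note that projection enforces this, and that the unprojected iterates are almost surely bounded. However, projection requires a known set containing $\gamma_*$, and the almost sure bound is random. With Gaussian noise, $\gamma_2$ already has unbounded support. We therefore ask: *what is the risk of (2) when it is run as written?*

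One might expect the assumption to be a technicality. For Gaussian data, every moment of the first-stage error tends to zero. The same holds for the second stage if $\gamma_t$ is replaced by $\gamma_*$. We show that the coupled recursion behaves very differently. This does not contradict the theorem of Chen et al., but it shows that almost sure boundedness cannot replace their assumption.

**Contributions.**

- **Unbounded instruments.** For Gaussian data, every positive moment of the error diverges. We give the growth rate with its exact leading constant (Theorem 1). The iterates still converge almost surely, and we prove matching bounds on the exponent of the failure probability (Theorem 2). Moments also diverge for tails of the form $e^{-\|z\|^q}$, however large $q$ is (Proposition 1).
- **Bounded instruments.** Moments converge below, and diverge above, the critical order $(1-b)/(2(b-a)_+)$. This order does not depend on the dimensions, the noise covariance or the step-size constants (Theorem 3).
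- **A repair.** One scalar normalization gives mean squared error $O(1/T)$, with no boundedness condition on the instruments or the iterates (Theorem 4).

### 1.1 Literature Review

**Streaming IVaR.** Della Vecchia and Basu (2024) bound the regret of online two-stage least squares with bounded instruments. Chen et al. (2023) and Nguyen (2026) derive limit distributions for stochastic moment estimators. These methods update additional matrices and differ from (2). For offline two-stage least squares, the number of finite moments is governed by the degree of overidentification (Kinal, 1980). Theorem 3 is a streaming counterpart in which the step-size exponents play that role.

**Two-time-scale stochastic approximation.** Mean-square rates for nonlinear schemes, including $O(1/T)$, are available under global Lipschitz and monotonicity or contraction conditions (Doan, 2022; Chandak, 2025). Recursion (2) violates these conditions, since its drift is cubic in $(\gamma,\theta)$.

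**Heavy tails and divergent moments.** Multiplicative noise produces power laws for constant-step stochastic gradient descent (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021). It produces Weibull-type tails for contractive schemes with decreasing steps (Chen, Maguluri and Zubeldia, 2025). Temporal dependence can destroy moments (Borkar et al., 2025; Li and Wu, 2026). Our data are independent and our steps vanish.

The closest precedents are the divergence of Euler's method for superlinear stochastic differential equations (Hutzenthaler et al., 2011) and of the least-mean-fourth filter with Gaussian inputs (Nascimento and Bermudez, 2006). The idea that rare overshoots can dominate every moment comes from those works. There, a large iterate feeds its own growth. In (2), each update is affine in its own variable and every excursion ends. Our exponents come from the lengths of these excursions. To our knowledge, neither the divergence of (2) nor these exponents have appeared before.

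## 2 The Two-Stage Method with Unbounded Instruments

Put $u=\nu+\theta_*^\top\epsilon$, so that $Y=Z^\top\gamma_*\theta_*+u$. Write $\xi_t=(Z_t,\epsilon_t,u_t)$ and $\Delta_t=\theta_t-\theta_*$. Norms are Euclidean or Frobenius. Positive constants $c,C$ may change from line to line. They may depend on the model, the initial point and other fixed parameters, but not on time indices. We write $f\asymp g$ if $cg\le f\le Cg$ for large arguments.

**Assumption 1.** The $\xi_t$ are i.i.d., and $(\epsilon,u)$ is centered and independent of $Z$. The matrix $\Sigma=\mathbb E[ZZ^\top]$ satisfies $\Sigma\succeq\mu_ZI$ and $\gamma_*^\top\Sigma\gamma_*\succeq\mu I$ for some $\mu_Z,\mu>0$. The initial point $(\gamma_1,\theta_1)$ is deterministic.

**Assumption 2.** The vector $(\epsilon,u)$ is Gaussian with nonsingular covariance.

All results below hold even if the algorithm starts at $(\gamma_*,\theta_*)$. The first allows arbitrary deterministic step sizes in a wide range, including steps tuned to the horizon.

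**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $Z\sim\mathcal N(0,\Sigma)$. Fix $p>0$ and $K\ge1$. Uniformly over deterministic steps with $1/(KT)\le\alpha_t,\beta_t\le K$ for $t<T$,*

$$\log\mathbb E\|\Delta_T\|^p=2p\sum_{t<T}(T-t)\log(T\beta_t)+O(T^2).$$

For (3) with $b<1$, the right side is $p(1-b)T^2\log T+O(T^2)$. Taking $p=2$ and $b=1-\iota/2$ gives the formula in the abstract. For constant steps of order $(\log T)/T$, the right side is $pT^2\log\log T+O(T^2)$.

The instability also governs the probability of a fixed error. Define

$$A_T=\sum_{t<T}\alpha_t,\qquad \Psi(x)=\begin{cases}x^{(1-b^2)/(2-b)},&b<1,\\ (\log x)^2,&b=1.\end{cases}$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $Z\sim\mathcal N(0,\Sigma)$, and the steps are (3). If $b=1$, suppose also that $C_\beta$ exceeds a constant depending only on the model. Then $\theta_t\to\theta_*$ almost surely. For every fixed $r>0$,*

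$$-\log\mathbb P(\|\Delta_T\|>r)\ \asymp\ -\log\mathbb P\Big(\sup_{t\ge T}\|\Delta_t\|>r\Big)\ \asymp\ \Psi(A_T).$$

*Moreover, $-\log\mathbb P(\sup_t\|\Delta_t\|>e^x)\asymp\Psi(x)$.*

Three cases illustrate the result.

| $(a,b)$ | Order of $-\log\mathbb P(\lVert\Delta_T\rVert>r)$ |
|---|---|
| $(1-\iota/2,\ 1-\iota/2)$ | $T^{\zeta}$, where $\zeta=\dfrac{\iota^2(4-\iota)}{4(2+\iota)}$ |
| $(1,\ 2/3)$ | $(\log T)^{5/12}$ |
| $(1,\ 1)$ | $(\log\log T)^2$ |

In the first row, reaching a fixed accuracy with confidence $1-\delta$ takes order $(\log(1/\delta))^{1/\zeta}$ samples as $\delta\to0$. For $\iota=0.1$, the exponent $1/\zeta$ is about $215$. In the other two rows, the failure probability decays more slowly than every power of $T$.

**Proof techniques.** Informally, a failure has three phases when $b<1$.

1. The first $k$ instruments have size of order $\beta_t^{-1/2}$, which drives $\|\gamma_k\|$ up to $e^k$. This has probability $\exp(-\Theta(k^{1+b}))$.
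2. On ordinary data, the first stage needs $n\asymp k^{1/(1-b)}$ steps to return. Meanwhile the second stage overshoots, and $\log\|\theta_t\|$ reaches order $kn$.
3. The second stage recovers only when $A_T$ reaches order $kn$.

Solving $kn\asymp A_T$ gives $\Psi$. For the lower bounds, we must exclude cancellation between the noncommuting matrices in (2). We do so by tracking the product $\gamma_t\theta_t$ and applying polynomial anti-concentration at each step. For the upper bound, we control all excursions of both stages at once with exponential supermartingales.

**Additional discussion.** Tails much lighter than Gaussian do not restore the moments.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and the steps are (3). If $Z$ has a density bounded below by $c\exp(-C\|z\|^q)$ for some $q\in(0,\infty)$, then $\mathbb E\|\Delta_T\|^p\to\infty$ for every $p>0$.*

## 3 The Two-Stage Method with Bounded Instruments

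**Intuition.** With bounded instruments the first stage eventually stops overshooting, but a second mechanism remains. One large noise value, of probability $e^{-O(T)}$, makes a column of $\gamma_t$ of order $\sqrt T$. That column stays large if the later instruments have components of order $T^{-(1-b)/2}$ along it. Each such instrument has probability of order $T^{-(1-b)/2}$ and multiplies $\|\theta_t\|$ by order $T^{b-a}$. Balancing these two factors suggests the critical moment

$$p_*=\frac{1-b}{2(b-a)}\quad\text{if }b>a,\qquad p_*=\infty\quad\text{if }b\le a.$$

**Assumption 3.** $Z$ is bounded and has a bounded density, which is bounded away from zero near the origin.

**Theorem 3.** *Suppose Assumptions 1–3 hold and the steps are (3) with $a,b<1$.*

1. *As $x\to\infty$, $-\log\mathbb P(\sup_t\|\Delta_t\|>x)/\log x\to p_*$.*
2. *$\mathbb E\|\Delta_T\|^p\to0$ for $0<p<p_*$, and $\mathbb E\|\Delta_T\|^p\to\infty$ for $p>p_*$.*
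3. *If $5b-4a<1$, equivalently $p_*>2$, then $\mathbb E\|\Delta_T\|^2=O(T^{-\min(a,b)})$.*

For $a=b=1-\iota/2$, part 3 gives $O(T^{-1+\iota/2})$ without projection. In contrast, the pair $(a,b)=(0.7,0.9)$ satisfies the condition $b>2-2a$ of Chen et al. (2024), yet has $p_*=1/4$. With these steps, even the mean absolute error diverges for instruments uniform on a centered cube.

**Proof techniques.** The lower bound makes the event above precise. For the upper bound, an energy inequality shows that, unless the noise is extremely large, any late overshoot forces a long run of nearly orthogonal instruments. The same inequality limits how much the second stage can grow during that run.

## 4 A Normalized Two-Stage Method

**Algorithm and Analysis.** Both mechanisms need steps with $\alpha_t\|\gamma_t^\top Z_t\|^2>2$. We remove such steps with the implicit least-squares update (Toulis and Airoldi, 2017), a form of the normalized filter of Nagumo and Noda (1967). This adds $O(d_x)$ operations per iteration.

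> **Algorithm 1 (Normalized OTSG-IVaR).** For $t=1,2,\dots$, observe $(Z_t,X_t,Y_t)$, set $W_t=\gamma_t^\top Z_t$, and update
> $$\theta_{t+1}=\theta_t-\frac{\alpha_t}{1+\alpha_t\|W_t\|^2}\,W_t(W_t^\top\theta_t-Y_t).$$
> Update $\gamma_t$ as in (2).

**Theorem 4.** *Suppose Assumption 1 holds and $\mathbb E[\|Z\|^8+\|\epsilon\|^4+u^4]<\infty$. Take $a=b=1$, $C_\alpha>4/\mu$ and $C_\beta>1/\mu_Z$. Then Algorithm 1 satisfies $\mathbb E\|\theta_T-\theta_*\|^2=O(1/T)$.*

On Gaussian data with the same steps, the mean squared error of (2) tends to infinity by Proposition 1.

## 5 Conclusion

Bounded iterates are a substantive assumption for two-stage stochastic gradient IVaR. Without them, Gaussian instruments make every moment diverge, and bounded instruments leave a critical moment set by the two time scales. Normalizing the second stage restores the parametric rate. Our statements are asymptotic, and the responsible events may be too rare to appear in small simulations. We leave open the endpoint $p=p_*$ in Theorem 3, and the lower bound of Theorem 2 for $b=1$ with small $C_\beta$.

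## A Auxiliary Results

Let $\mathbb E_t$ denote expectation given $\mathcal F_t=\sigma(\xi_1,\dots,\xi_{t-1})$, and let $\log^-x=\max(0,-\log x)$. Set

$$\Gamma_t=\gamma_t-\gamma_*,\quad W_t=\gamma_t^\top Z_t,\quad V_t=\gamma_t\theta_t-\gamma_*\theta_*=\gamma_t\Delta_t+\Gamma_t\theta_*,\quad B_t=\sum_{s<t}\beta_s.$$

Then (2) reads

$$\Gamma_{t+1}=\Gamma_t-\beta_tZ_t(Z_t^\top\Gamma_t-\epsilon_t^\top),\qquad \Delta_{t+1}=\Delta_t-\alpha_t\gamma_t^\top Z_t(Z_t^\top V_t-u_t).\tag{4}$$

Consequently,

$$\begin{aligned}\|\Gamma_{t+1}-\Gamma_t\|&\le\beta_t\|\xi_t\|^2(1+\|\Gamma_t\|),\\ \|\Delta_{t+1}-\Delta_t\|&\le C\alpha_t\|\xi_t\|^2(1+\|\Gamma_t\|^2)(1+\|\Delta_t\|).\end{aligned}\tag{5}$$

Young's inequality gives

$$-2\Delta_t^\top\gamma_t^\top\Sigma V_t\le-\|\Sigma^{1/2}\gamma_t\Delta_t\|^2+C\|\Gamma_t\|^2.\tag{6}$$

Fix $\rho_0>0$ such that $\gamma^\top\Sigma\gamma\succeq\frac34\mu I$ whenever $\|\gamma-\gamma_*\|\le\rho_0$.

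We use two standard facts. First, Jensen's inequality gives, for $F\ge0$ and $Q\ll\mathbb P$,

$$\log\mathbb EF\ge\mathbb E_Q\log F-\mathrm{KL}(Q\,\|\,\mathbb P).\tag{7}$$

The second is the lemma of Chung (1954). Suppose $x_t\ge0$ and $x_{t+1}\le(1-\lambda t^{-a})x_t+Ct^{-a-s}$ for large $t$, where $\lambda,s>0$. If $0<a<1$, or if $a=1$ and $\lambda>s$, then $x_t=O(t^{-s})$.

**Lemma 1.** *Suppose Assumption 1 holds, $m\ge2$ is even, and $\mathbb E[\|Z\|^{2m}+\|\epsilon\|^m]<\infty$. If $b<1$, or if $b=1$ and $\mu_ZC_\beta>1$, then $\mathbb E\|\Gamma_t\|^m=O(\beta_t^{m/2})$.*

*Proof.* Taylor's formula gives

$$\|x+h\|^m\le\|x\|^m+m\|x\|^{m-2}\langle x,h\rangle+C(\|x\|^{m-2}\|h\|^2+\|h\|^m).$$

Applying this to (4),

$$\mathbb E_t\|\Gamma_{t+1}\|^m\le(1-m\mu_Z\beta_t+C\beta_t^2)\|\Gamma_t\|^m+C\beta_t^2\|\Gamma_t\|^{m-2}+C\beta_t^m.\tag{8}$$

For large $t$, Young's inequality bounds the right side by $(1-m\mu_Z\beta_t/2)\|\Gamma_t\|^m+C\beta_t^{1+m/2}$. Chung's lemma finishes the proof. ∎

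For a vector- or matrix-valued polynomial $P$, let $[P]$ be the largest absolute value of its coefficients.

**Lemma 2.** *If $\xi$ has a log-concave density, then $\mathbb E\big[(\log^-(\|P(\xi)\|/[P]))^2\big]\le C$ for all nonzero $P$ of degree at most four. The constant depends only on the law of $\xi$.*

*Proof.* Carbery and Wright (2001) show that a nonzero real polynomial $f$ of degree at most four satisfies

$$\mathbb P\big(|f(\xi)|\le\delta\,(\mathbb Ef(\xi)^2)^{1/2}\big)\le C\delta^{1/4}.$$

Take a coordinate $f$ of $P$ with $[f]=[P]$. By equivalence of norms, $(\mathbb Ef(\xi)^2)^{1/2}\ge c[P]$. Hence $\log^-(\|P(\xi)\|/[P])$ has a uniformly exponential tail. ∎

Given $\mathcal F_t$, each of $\gamma_{t+1},\Gamma_{t+1},V_{t+1},\Delta_{t+1}$ is a polynomial of degree at most four in $\xi_t$. Brackets below refer to these polynomials.

**Lemma 3.** *With $c$ depending only on the model and an upper bound for $\beta_t$,*

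$$[V_{t+1}]\ge c\alpha_t\|\gamma_t\|^2(1+\|V_t\|),\qquad [\Delta_{t+1}]\ge c\max\{\|\Delta_t\|,\ \alpha_t\|\gamma_t\|\|V_t\|\}.$$

*Proof.* Drop the index $t$. A product of nonzero linear forms is nonzero. By homogeneity and compactness, $[MZZ^\top v]$ is therefore within constant factors of $\|M\|\|v\|$, for every matrix $M$ and vector $v$. The bound on $[\Delta_{t+1}]$ follows from the constant term in (4) and the term quadratic in $Z$.

Multiplying the two updates gives

$$V_{t+1}=V+\beta Z\epsilon^\top\theta+\alpha u\gamma\gamma^\top Z-\big(\alpha\gamma\gamma^\top ZZ^\top V+\beta ZZ^\top\Gamma\theta\big)+(\text{terms of degree four}).$$

The five groups involve disjoint sets of monomials. The first three give

$$[V_{t+1}]\ge c(\|V\|+\beta\|\theta\|+\alpha\|\gamma\|^2),$$

which proves the claim when $\|V\|\le1$. The fourth gives $\alpha\|\gamma\|^2\|V\|\le C([V_{t+1}]+\beta\|\Gamma\theta\|)$. Now $\Gamma\theta=V+\gamma_*\theta_*-\gamma_*\theta$. So if $\|V\|\ge1$, then $\beta\|\Gamma\theta\|\le C(\|V\|+\beta\|\theta\|)\le C[V_{t+1}]$, which proves the remaining case. ∎

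**Lemma 4.** *Under the hypotheses of Proposition 1, $\mathbb P(e^k\le\|\Gamma_k\|\le e^{Ck})\ge\exp(-Ck^{1+bq/2})$ for all $k\ge2$.*

*Proof.* Taking $1\le\|Z_1\|\le2$ and $\|\epsilon_1\|$ in a suitable interval shows that $e^2\le\|\Gamma_2\|\le C$ has positive probability.

Suppose $\|\Gamma_t\|\ge1$, and let $v$ be a top left singular vector of $\Gamma_t$. Put $z=K\beta_t^{-1/2}$ with $K$ a large constant. The event $\{\|Z_t-zv\|\le1,\ \|\epsilon_t\|\le1\}$ has conditional probability at least $\exp(-Ct^{bq/2})$. On it,

$$\|\Gamma_{t+1}-\Gamma_t\|=\beta_t\|Z_t\|\,\|\Gamma_t^\top Z_t-\epsilon_t\|\ge\beta_t(z-1)\big(z/\sqrt{d_x}-2\big)\|\Gamma_t\|\ge4\|\Gamma_t\|.$$

The same increment is at most $C\|\Gamma_t\|$. Thus $3\|\Gamma_t\|\le\|\Gamma_{t+1}\|\le C\|\Gamma_t\|$. Multiply the conditional probabilities over $2\le t<k$. ∎

The next lemma adapts the drift argument of Hajek (1982) to decreasing steps. It uses the $1$-Lipschitz function $\phi(x)=\log(1+\|x\|^2)$.

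**Lemma 5.** *Suppose $\mathbb Ee^{c\|\xi\|^2}<\infty$. Let $x_{t+1}=x_t+\eta_tg_t$ be adapted, with deterministic $\eta_t\downarrow0$. Suppose that for some $K,\lambda>0$, on events $\mathcal E_t\in\mathcal F_t$,*

$$\|g_t\|\le K\|\xi_t\|^2(1+\|x_t\|),\qquad \mathbb E_t\langle x_t,g_t\rangle\le-\lambda(1+\|x_t\|^2).$$

*Then there are $t_0,C$ such that, for each $L\ge1$, the following holds with probability at least $1-2e^{-L}$. Whenever $t_0\le s\le t$ and $\mathcal E_s,\dots,\mathcal E_{t-1}$ all occur,*

$$\phi(x_t)\le\phi(x_s)-\lambda\sum_{j=s}^{t-1}\eta_j+C\eta_sL_s,\qquad\text{where } L_s:=L+2\log s.$$

*Proof.* Work on $\mathcal E_t$, and put

$$y=\frac{\eta_t\|g_t\|}{\sqrt{1+\|x_t\|^2}}\le C\eta_t\|\xi_t\|^2,\qquad h=\frac{2\eta_t\langle x_t,g_t\rangle}{1+\|x_t\|^2}.$$

Then $|h|\le2y$. The increment $D_t=\phi(x_{t+1})-\phi(x_t)=\log(1+h+y^2)$ is at most $D'=\min(h+y^2,2y)$. Also $|D'|\le2y$ and $\mathbb E_tD'\le-2\lambda\eta_t+C\eta_t^2$.

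Use $e^z\le1+z+z^2e^{|z|}$. If $t\ge t_0$ and $0<\vartheta\eta_t\le c'$ with $c'$ small, then

$$\mathbb E_te^{\vartheta D_t}\le1-2\lambda\vartheta\eta_t+C\vartheta\eta_t^2+C\vartheta^2\eta_t^2\le e^{-\lambda\vartheta\eta_t}.$$

Fix $s\ge t_0$ and take $\vartheta=c'/\eta_s$. The process $\exp\big(\vartheta\sum_{j=s}^{t-1}1_{\mathcal E_j}(D_j+\lambda\eta_j)\big)$ is a nonnegative supermartingale in $t$. It ever exceeds $e^{L_s}$ with probability at most $e^{-L}s^{-2}$. Sum over $s$. ∎

## B Proofs for Section 2

### B.1 Proof of Theorem 1

Put $G_t=\sum_{s<t}\log(T\beta_s)$. Then $|G_t|\le CT\log T$ and $\sum_{t\le T}G_t=\sum_{s<T}(T-s)\log(T\beta_s)$.

*Upper bound.* We have $1+\beta_s\|\xi_s\|^2\le CT\beta_s(1+\|\xi_s\|^2/T)$. Iterating both inequalities in (5) therefore gives

$$1+\|\Delta_T\|\le\exp\Big(2\sum_{t\le T}G_t+CT^2\Big)\prod_{s<T}\big(1+\|\xi_s\|^2/T\big)^{2T}.$$

For every $c>0$ there is $C$ with $2p\log(1+x)\le C+cx$ for all $x\ge0$. Hence $\mathbb E(1+\|\xi_s\|^2/T)^{2pT}\le e^{CT}$, and independence gives the bound.

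*Lower bound.* Under $Q$, let $Z_t=\sqrt T\,Z_t'$ for $t<T$, where the $(Z_t',\epsilon_t,u_t)$ are i.i.d. with the original law. Then $\mathrm{KL}(Q\|\mathbb P)\le CT^2$.

In the new variables no coefficient decreases in absolute value, so Lemma 3 still holds. By (4), both $[\Gamma_{t+1}]$ and $[\gamma_{t+1}]$ are now at least $c\beta_t\max(1,T\|\Gamma_t\|)$. Lemma 2 and induction give

$$\min\{\mathbb E_Q\log\|\Gamma_t\|,\ \mathbb E_Q\log\|\gamma_t\|\}\ge G_t-\log T-Ct\qquad(2\le t\le T).$$

Lemmas 2 and 3 then give, for $2\le t\le T-2$,

$$\mathbb E_Q\log\|V_{t+1}\|\ge\mathbb E_Q\log(1+\|V_t\|)+2G_t-CT.$$

Sum these inequalities, and use the bound on $[\Delta_T]$ for the last step. The result is $\mathbb E_Q\log\|\Delta_T\|\ge2\sum_{t\le T}G_t-CT^2$. Now apply (7) to $F=\|\Delta_T\|^p$. ∎

### B.2 Proof of Theorem 2

We prove the upper bound for all sub-Gaussian data, since Theorem 3 also needs it.

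**Lemma 6.** *Suppose Assumption 1 holds, $\mathbb Ee^{c\|\xi\|^2}<\infty$, and the steps are (3). Fix $r>0$. For a large integer $k$, set $L=k^{1+b}$. Set $H=k^{(2-b)/(1-b)}$ if $b<1$, and $H=e^{Ck}$ if $b=1$. With probability at least $1-Ce^{-L}$, the following hold for all $t$:*

$$\|\xi_t\|^2\le CL_t,\qquad \phi(\Delta_t)\le CH,\qquad \|\Delta_t\|\le r\ \text{ whenever }A_t\ge CH.$$

*Proof.* Choose $\rho\le\rho_0/2$ small in terms of $r$. Lemma 5 applies to $\Gamma_t$ on the events $\{\|\Gamma_t\|\ge\rho\}$. By (6), it also applies to $\Delta_t$ on the events $\{\|\Gamma_t\|\le2\rho,\ \|\Delta_t\|\ge r/2\}$.

We work on the event where both conclusions hold, $\|\xi_t\|^2\le CL_t$ for all $t$, and $\sum_{t\le k}\|\xi_t\|^2\le CL$. By Lemma 5 and Chernoff's bound, it has probability at least $1-Ce^{-L}$.

*Step 1: the first $k$ iterations.* We have $1+\beta_sx\le(\beta_s/\beta_k)e^{\beta_kx}$ for $s\le k$ and $x\ge0$. So (5) gives, for $t\le k$,

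$$\log(1+\|\Gamma_t\|)\le C+\sum_{s\le k}\big(b\log(k/s)+\beta_k\|\xi_s\|^2\big)\le Ck.$$

*Step 2: recovery of the first stage.* Suppose $t\ge k$ and $\|\Gamma_t\|\ge\rho$. Let $s\ge k$ be the least index with $\|\Gamma_j\|\ge\rho$ for all $j\in[s,t]$. Then $\phi(\Gamma_s)\le\log(1+\rho^2)+C\beta_sL_s$. This follows from Step 1 if $s=k$, and from (5) at time $s-1$ otherwise. Lemma 5 yields

$$0\le\phi(\Gamma_t)-\log(1+\rho^2)\le C\beta_sL_s-\lambda(B_t-B_s).$$

Since $\beta_sL_s\le Ck$, we get $B_t-B_s\le Ck$. We also get $\phi(\Gamma_t)\le Ck$ for every $t$.

Let $n=\lceil C_1k^{1/(1-b)}\rceil$ if $b<1$, and $n=\lceil e^{C_1k}\rceil$ if $b=1$, with $C_1$ large. For $t\ge n$, the bound on $B_t-B_s$ forces $s\ge t/2$ in the first case and $s\ge\sqrt t$ in the second. In both cases,

$$\phi(\Gamma_t)\le\log(1+\rho^2)+Ct^{-1/2}L_t\qquad(t\ge n).$$

Hence $\|\Gamma_t\|\le2\rho$ for all $t\ge m:=\max(n,\lceil C_2L^2\rceil)$, with $C_2$ large.

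*Step 3: growth of the second stage.* For $t\le m$, (5) and Step 2 give

$$\log(1+\|\Delta_t\|)\le C+\sum_{s<m}\big(\phi(\Gamma_s)+\log(CL_s)\big)\le C(kn+L^2\log k)\le CH.$$

For $b<1$, the last inequality uses $2(1+b)<(2-b)/(1-b)$, which holds because $b>1/2$. The same comparison gives $A_m\le Cm\le CH$.

*Step 4: recovery of the second stage.* Suppose $t\ge m$ and $\|\Delta_t\|>r$. Let $s\ge m$ be the least index with $\|\Delta_j\|\ge r/2$ for all $j\in[s,t]$.

If $s>m$, then (5) and Lemma 5 give $\phi(\Delta_t)\le\log(1+r^2/4)+C\alpha_sL_s$. This is impossible for large $k$, because $s\ge L^2$ and $a>1/2$. So $s=m$, and

$$0\le\phi(\Delta_t)\le CH-\lambda(A_t-A_m).$$

This proves both claims about $\Delta_t$. ∎

**Lemma 7.** *Under the hypotheses of Theorem 2, there are $c_1,C_0,C$ with the following property. Let $n=\lfloor c_1k^{1/(1-b)}\rfloor$ if $b<1$, and $n=\lfloor e^{c_1k}\rfloor$ if $b=1$. For large $k$ and every $T>n$ with $C_0A_T\le kn/8$,*

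$$\mathbb P\big(\log\|\Delta_T\|\ge kn/8\big)\ge\exp(-Ck^{1+b}).$$

*Proof.* Condition on $\mathcal F_k$, on the event of Lemma 4 with $q=2$. It suffices to show that the conditional probability is at least $0.7$.

Take $k$ so large that $\alpha_t,\beta_t\le1$ for $t\ge k$. Below, $C_0$ denotes constants that depend only on the model. Put $y_t=\alpha_t\|\Gamma_t\|^2$. For a constant $M>1$ to be chosen, let $N$ be the first $t\ge k$ with $y_t\le M$ or $t=T$.

*Step 1: the first stage stays large.* If $c_1$ is small and $k$ is large, then with probability at least $0.9$,

$$\sup_{t\ge k}\beta_t\|\xi_t\|^2\le\frac14\qquad\text{and}\qquad\sum_{t=k}^{n}\beta_t\|\xi_t\|^2\le\frac k8.$$

These follow from a union bound and from Markov's inequality, respectively. On this event, (5) gives $\|\Gamma_{t+1}\|\ge\exp(-4\beta_t\|\xi_t\|^2)\|\Gamma_t\|$ whenever $\|\Gamma_t\|\ge1$. So $\|\Gamma_t\|\ge e^{k/2}$ on $[k,n]$. Since $\alpha_n\ge e^{-k/4}$, we get $y_t\ge e^{3k/4}$ on $[k,n]$, and in particular $N>n$.

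*Step 2: the second stage grows.* Define

$$\ell_t=\log^-\frac{\|V_{t+1}\|}{[V_{t+1}]}+\log^-\frac{\|\Delta_{t+1}\|}{[\Delta_{t+1}]},$$

reading $0/0$ as $1$. Lemma 2 gives $\mathbb E_t\ell_t^2\le C_0$. The martingale $\sum_{s=k}^t(\ell_s-\mathbb E_s\ell_s)/s$ has variance $O(1/k)$, so it stays in $[-1,1]$ with probability at least $0.9$. On that event, summation by parts gives $\sum_{s=k}^t\ell_s\le C_0t$ for all $t$.

For $k\le t<N$ we have $\|\Gamma_t\|^2>M/\alpha_k$, and hence $\|\gamma_t\|\ge\|\Gamma_t\|/2\ge1$. Apply Lemma 3 to $V$ at times $k,\dots,N-2$ and to $\Delta$ at time $N-1$. On the events of Steps 1 and 2,

$$\log\|\Delta_N\|\ge\sum_{t=k}^{N-2}\log y_t-C_0N\ge\frac N4\log M+\frac{kn}4-C_0N.\tag{9}$$

The last inequality averages two lower bounds for the sum, $(N-1-k)\log M$ and $3k(n-k)/4$. It also uses $n/k\to\infty$.

*Step 3: the gain is lost slowly.* Let $\ell_t'=\log^-(\|\Delta_{t+1}\|/\|\Delta_t\|)$ if $\|\Delta_t\|\ge1$, and $\ell_t'=0$ otherwise. Lemmas 2 and 3 give $\mathbb E_t(\ell_t')^2\le C_0$.

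By (5), $\ell_t'\le C_0(y_t+\alpha_t)\|\xi_t\|^2$ unless $(y_t+\alpha_t)\|\xi_t\|^2>1/C_0$. The exception has conditional probability at most $C_0(y_t+\alpha_t)^2$. The Cauchy–Schwarz inequality therefore gives

$$\mathbb E_t\ell_t'\le C_0\min(1,\ y_t+\alpha_t).\tag{10}$$

We require $\mu_Z\,t\beta_t\ge2+\log_2M$ for all $t\ge k$. This holds for large $k$ if $b<1$. For $b=1$ it is the condition on $C_\beta$ in Theorem 2.

For large $k$, (8) gives $\mathbb E_t\|\Gamma_{t+1}\|^2\le(1-\mu_Z\beta_t)\|\Gamma_t\|^2+\mu_Z\beta_t$. Thus, if $N<T$ and $t\ge2N$,

$$\mathbb E[y_t\mid\mathcal F_N]\le Me^{-\mu_Z(B_t-B_N)}+\alpha_t\le(N/t)^2+\alpha_t.$$

Use the first bound in (10) for $t<2N$ and the second for $t\ge2N$. By Markov's inequality given $\mathcal F_N$, with probability at least $0.9$,

$$\sum_{t=N}^{T-1}\ell_t'\le C_0(N+A_T).\tag{11}$$

The constants $C_0$ do not depend on $M$ or on the step-size constants. Fix $C_0$ as the larger of those in (9) and (11), and set $\log M=8C_0$. On all three events, induction over $t\in[N,T]$ gives $\log\|\Delta_t\|\ge kn/4-C_0A_T\ge kn/8$. ∎

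*Proof of Theorem 2.* In Lemma 6, take the largest $k$ with $CH\le A_T$, or with $CH\le x$. Then $k^{1+b}\asymp\Psi(A_T)$, or $k^{1+b}\asymp\Psi(x)$, respectively. This gives the upper bounds on all three probabilities. Almost sure convergence follows because $r$ is arbitrary.

In Lemma 7, take the least $k$ with $kn\ge8C_0A_T$. Then $kn\le CA_T\le CT$, so $n<T$ for large $T$. Also $k^{1+b}\asymp\Psi(A_T)$. This gives the lower bounds on the first two probabilities. For the third, take the least $k$ with $kn>8x$, and $T=n+1$. ∎

### B.3 Proof of Proposition 1

Let $k=\lceil K\log T\rceil$ with $K$ a large constant. Condition on $\mathcal F_k$, on the event of Lemma 4. That event has probability $e^{-o(T)}$.

Under $Q$, let the vectors $(TZ_t,\epsilon_t,u_t)$, $k\le t<T$, be independent and uniform on the unit ball. The relative entropy is at most $CT\log T$. By (4), under $Q$ we have $\|\Gamma_{t+1}\|\ge(1-\beta_tT^{-2})\|\Gamma_t\|-\beta_t/T$. Hence $\|\gamma_t\|\ge T^K/2$ on $[k,T]$ for large $T$.

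Rescaling $Z_t$ reduces the bounds of Lemma 3 by a factor of at most $T^4$. Lemma 2 thus gives

$$\mathbb E_Q\log\|V_{t+1}\|\ge\mathbb E_Q\log(1+\|V_t\|)+(2K-C)\log T,$$

with $C$ independent of $K$. Sum over $t$, use the bound on $[\Delta_T]$, and apply (7). For large $T$, this yields $\log\mathbb E\|\Delta_T\|^p\ge(pK-C)T\log T$. Choose $K>C/p$. ∎

## C Proofs for Section 3

We use the energy inequality for least-mean-squares updates (Hassibi et al., 1996). If $\beta_t\|Z_t\|^2\le1$, expanding the square in (4) gives

$$\|\Gamma_{t+1}\|^2\le\|\Gamma_t\|^2-\beta_t\|\Gamma_t^\top Z_t\|^2+\beta_t\|\epsilon_t\|^2.\tag{12}$$

The same inequality holds for any subset of the columns.

### C.1 Lower bounds in Theorem 3

Let $b>a$. We show that, for large $T$,

$$\mathbb P\big(\log\|\Delta_T\|\ge(b-a)T\log T-CT\big)\ge\exp\Big(-\frac{1-b}2T\log T-CT\Big).\tag{13}$$

This implies divergence for $p>p_*$. It also implies $\mathbb P(\sup_t\|\Delta_t\|>x)\ge x^{-p_*-o(1)}$.

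Choose $r_0>0$ such that $\beta_1r_0^2\le1$ and the density of $Z$ is bounded below on the ball of radius $r_0$. Let $g_t$ be the first column of $\Gamma_t$, let $v_t=g_t/\|g_t\|$, and put $\eta=T^{-(1-b)/2}$.

At time $1$, require $r_0/2\le\|Z_1\|\le r_0$. Require also that the first coordinate of $\epsilon_1$ lie in $[\sqrt T,\sqrt T+1]$, and that the other coordinates of $(\epsilon_1,u_1)$ lie in $[-1,1]$. This has probability at least $e^{-CT}$. It gives $\|g_2\|\ge c\sqrt T$, while $\theta_2$ and the other columns of $\Gamma_2$ are bounded.

At times $2\le t<T$, require

$$\|Z_t\|\le r_0,\quad v_t^\top Z_t\in[\eta,2\eta],\quad \epsilon_t\in[0,1]^{d_x},\quad |u_t|\le2,\quad |W_t^\top\theta_t-Y_t|\ge1.$$

The last condition excludes only an interval of length two for $u_t$. So each of these steps has conditional probability at least $c\eta$.

On this event, $\|g_{t+1}\|\ge v_t^\top g_{t+1}\ge(1-4\beta_t\eta^2)\|g_t\|$. Since $B_T\eta^2\le C$, we have $\|g_t\|\ge c\sqrt T$ throughout. By (12), the other columns have norm $O(T^{(1-b)/2})$.

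Let $e$ be the first basis vector of $\mathbb R^{d_x}$. As $b>1/2$, it follows that $\|W_t\|\ge cT^{b/2}$ and that $W_t$ makes an angle $o(1)$ with $e$, uniformly in $t$.

Let $\mathcal C=\{x:|e^\top x|\ge\|x\|/2,\ \|x\|\ge1\}$. The residual condition at $t=2$ gives $\theta_3\in\mathcal C$. If $\theta_t\in\mathcal C$, then $|W_t^\top\theta_t-Y_t|\ge\|W_t\|\|\theta_t\|/4$, because $Y_t$ is bounded. The increment $\theta_{t+1}-\theta_t$ is then parallel to $W_t$ and has norm at least $cT^{b-a}\|\theta_t\|$. Hence $\theta_{t+1}\in\mathcal C$ and $\|\theta_{t+1}\|\ge cT^{b-a}\|\theta_t\|$. This proves (13).

### C.2 Upper bounds in Theorem 3

Let $\mathcal N_N=\{\sum_{t\le N}\|\xi_t\|^2\le N\log^2N\}$. For large $N$, its complement has probability at most $\exp(-cN\log^2N)$.

Inequality (12) holds after a fixed number of steps. Before that, $\|\Gamma_{t+1}\|\le C(\|\Gamma_t\|+\|\epsilon_t\|)$. So on $\mathcal N_N$,

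$$\max_{t\le N}\|\Gamma_t\|^2+\sum_{t<N}\beta_t\|\Gamma_t^\top Z_t\|^2\le CN\log^2N.\tag{14}$$

*Step 1: late overshoots are unlikely.* Suppose $\mathcal N_N$ holds and $\alpha_N\|W_N\|^2>1$. Then $\|\Gamma_N\|^2\ge cN^a$. Put $m=\lceil N/\log N\rceil$. Since $a+b>1$,

$$\sum_{t=m}^{N-1}\beta_t\|\epsilon_t\|^2\le CN^{1-b}\log^3N=o(N^a).$$

By (12), $\|\Gamma_t\|^2\ge cN^a/2$ throughout $[m,N]$. Divide (12) by $\|\Gamma_t\|^2$, use $\log x\le x-1$, and sum. Together with (14), this gives

$$\sum_{t=m}^{N-1}\beta_t\frac{\|\Gamma_t^\top Z_t\|^2}{\|\Gamma_t\|^2}\le\log\frac{\|\Gamma_m\|^2}{\|\Gamma_N\|^2}+o(1)\le C\log N.$$

Let $v_t$ now be an $\mathcal F_t$-measurable top left singular vector of $\Gamma_t$. The last display implies $\sum_{t=m}^{N-1}(v_t^\top Z_t)^2\le CN^b\log N$.

By Assumption 3, the projections of $Z$ on unit vectors have uniformly bounded densities. Hence $\mathbb E_t\exp(-\lambda(v_t^\top Z_t)^2)\le C\lambda^{-1/2}$ for all $\lambda>0$. Chernoff's bound with $\lambda=N^{1-b}/\log N$ gives

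$$\mathbb P(\alpha_N\|W_N\|^2>1)\le\mathbb P(\mathcal N_N^c)+e^{CN}(C\lambda^{-1/2})^{N-m}\le\exp\Big(-\Big(\frac{1-b}2-o(1)\Big)N\log N\Big).\tag{15}$$

*Step 2: growth up to time $n$.* By (2),

$$1+\|\theta_{t+1}\|\le(1+\|\theta_t\|)(1+2\alpha_t\|W_t\|^2+\alpha_tY_t^2).$$

For $t\le n$ we have $\alpha_t\le Cn^{(b-a)_+}\beta_t$. On $\mathcal N_n$, (14) therefore gives

$$\sum_{t<n}\big(2\alpha_t\|W_t\|^2+\alpha_tY_t^2\big)\le Cn^{1+(b-a)_+}\log^2n.$$

The arithmetic–geometric mean inequality now yields

$$\max_{t\le n}\log(1+\|\theta_t\|)\le\big((b-a)_++o(1)\big)n\log n.$$

*Step 3: growth after time $n$.* Suppose in addition that $\alpha_t\|W_t\|^2\le1$ for all $t\ge n$, and that the event of Lemma 6 holds with $k=n$ and $r=1$. For $t\ge n$, the matrix $I-\alpha_tW_tW_t^\top$ has operator norm at most one, so $\|\theta_{t+1}\|\le\|\theta_t\|+C\|\xi_t\|$. Since $a,b<1$, Lemma 6 gives $\|\Delta_t\|\le1$ for $t\ge n^C$. It also bounds the sum of the earlier $\|\xi_t\|$ by a power of $n$.

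Summing (15) over $N\ge n$, we conclude that

$$\mathbb P\Big(\sup_t\log\|\Delta_t\|>\big((b-a)_++o(1)\big)n\log n\Big)\le\exp\Big(-\Big(\frac{1-b}2-o(1)\Big)n\log n\Big).$$

With (13), this proves part 1. It follows that $\mathbb E\sup_t\|\Delta_t\|^p<\infty$ for $p<p_*$. Lemma 6 gives $\Delta_t\to0$ almost surely, so dominated convergence completes part 2.

*Step 4: the rate.* Expand the square in (4) and use (6). Treating the cases $\|\Gamma_t\|\le\rho_0$ and $\|\Gamma_t\|>\rho_0$ separately, we obtain for large $t$

$$\mathbb E_t\|\Delta_{t+1}\|^2\le(1-\mu\alpha_t/4)\|\Delta_t\|^2+C\alpha_t\big(\alpha_t+\|\Gamma_t\|^2+\|\Gamma_t\|^4(1+\|\Delta_t\|^2)\big).$$

If $p_*>2$, then $\Delta_t$ is bounded in $L^p$ for some $p>2$. By Hölder's inequality and Lemma 1, the second term on the right has expectation $O(\alpha_t(\alpha_t+\beta_t))$. Chung's lemma gives part 3. ∎

## D Proof for Section 4

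*Proof of Theorem 4.* The first stage is unchanged, so $\mathbb E\|\Gamma_t\|^4=O(t^{-2})$ by Lemma 1. Put

$$\hat\alpha_t=\frac{\alpha_t}{1+\alpha_t\|W_t\|^2},\qquad s_t=\hat\alpha_t\|W_t\|^2\in[0,1),\qquad w_t=W_t^\top\Delta_t,\qquad h_t=Z_t^\top\Gamma_t\theta_*.$$

The update is $\Delta_{t+1}=\Delta_t-\hat\alpha_tW_t(w_t+h_t-u_t)$. Therefore

$$\begin{aligned}\|\Delta_{t+1}\|^2&=\|\Delta_t\|^2-\hat\alpha_t(2-s_t)w_t^2-2\hat\alpha_t(1-s_t)w_t(h_t-u_t)+\hat\alpha_ts_t(h_t-u_t)^2\\&\le\|\Delta_t\|^2-\tfrac12\hat\alpha_tw_t^2+D_t+R_t,\end{aligned}\tag{16}$$

where

$$D_t=2\hat\alpha_t(1-s_t)w_tu_t,\qquad R_t=4\alpha_th_t^2+2\alpha_t^2\|W_t\|^2u_t^2.$$

The moment assumptions give $(\mathbb ER_t^2)^{1/2}=O(t^{-2})$. Since $|D_t|\le\sqrt{\alpha_t}\,\|\Delta_t\|\,|u_t|$, all terms are integrable by induction. The $D_t$ are martingale differences, because $u_t$ is centered and independent of $(\mathcal F_t,Z_t)$.

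Taking expectations in (16) and summing gives $\sum_t\mathbb E[\hat\alpha_tw_t^2]<\infty$. Hence

$$\sum_t\mathbb ED_t^2\le4\alpha_1\mathbb E[u^2]\sum_t\mathbb E[\hat\alpha_tw_t^2]<\infty.$$

As $\|\Delta_t\|^2\le\|\Delta_1\|^2+\sum_{j<t}(D_j+R_j)$, it follows that $\sup_t\mathbb E\|\Delta_t\|^4<\infty$.

On $\{\|\Gamma_t\|\le\rho_0\}$ and for large $t$,

$$\mathbb E_t[\hat\alpha_tw_t^2]\ge\alpha_t\mathbb E_tw_t^2-\alpha_t^2\mathbb E_t[\|W_t\|^2w_t^2]\ge\tfrac12\mu\alpha_t\|\Delta_t\|^2.$$

For the complementary event, the Cauchy–Schwarz and Markov inequalities give $\mathbb E[\|\Delta_t\|^2\,1\{\|\Gamma_t\|>\rho_0\}]=O(1/t)$. Thus (16) yields

$$\mathbb E\|\Delta_{t+1}\|^2\le\Big(1-\frac{\mu C_\alpha}{4t}\Big)\mathbb E\|\Delta_t\|^2+\frac C{t^2}.$$

Since $\mu C_\alpha/4>1$, Chung's lemma gives $\mathbb E\|\Delta_T\|^2=O(1/T)$. ∎
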